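\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
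\newcommand{\Otil}{\widetilde{O}}
\newcommand{\erm}{\mathsf{ERMOracle}}
\newcommand{\bracknum}{\mathcal{N}_{\cM,[]}}
\DeclareMathOperator{\reg}{Reg}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\smin}{smin}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Regret and Oracle Complexity in Smoothed\\ Online Learning with Discontinuous Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block, Rakhlin and Simchowitz showed that discontinuous losses can be learned online with an optimization oracle if smoothing makes them $\beta$-H\"older in expectation. Their algorithm has regret $\Otil(T^{(4-2\beta)/(4-\beta)})$, which is at best $T^{2/3}$, and uses $\Otil(\epsilon^{-2/\beta})$ oracle calls to reach average regret $\epsilon$. Under the same hypotheses we obtain regret $\Otil(\sqrt T)$ and oracle complexity $\Otil(1/\epsilon)$ for every $\beta$, with logarithmic dependence on the smoothness parameter. In each epoch our algorithm computes two leaders, perturbed through the binary digits of the parameter, and runs a two-armed bandit between them. Its tradeoff between regret and oracle calls is optimal up to logarithmic factors. We also settle the case in which the oracle accepts only linear perturbations, as used in the earlier algorithm: there the optimal regret exponent is $2/(2+\beta)$, so a nonlinear perturbation is necessary for $\sqrt T$ regret. The upper bounds apply to piecewise continuous prediction and to planning in hybrid systems.
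\end{abstract}

\tableofcontents

\section{Introduction}

A single threshold is enough to make adversarial online learning impossible. Smoothed online learning \citep{rakhlin2011,haghtalab2021} avoids this obstruction by requiring the adversary to draw each context from a distribution that is not too concentrated. The computational question is then how well a learner can do when it delegates all optimization to an Empirical Risk Minimization (ERM) oracle. General oracle-efficient algorithms have regret polynomial in a density bound $1/\sigma$ \citep{block2022,haghtalab2022,voitovych2026}, and for noise added in Euclidean space this bound is typically exponential in the dimension.

Motivated by piecewise affine regression and by planning through contact dynamics, \citet{brs2023} found conditions that avoid this cost. They ask that the losses of two parameters $\theta,\theta'\in\R^d$ differ by at most $\alpha\|\theta-\theta'\|_1^\beta$ in expectation, and that the parameter space have small generalized bracketing numbers. Their main theorem analyzes a lazy Follow-the-Perturbed-Leader (FTPL) algorithm with a linear perturbation. It gives regret $\Otil(T^{(4-2\beta)/(4-\beta)})$, and average regret $\epsilon$ after $\Otil(\epsilon^{-2/\beta})$ oracle calls, both with polynomial dependence on $\alpha$. For affine boundaries between pieces the rates are $T^{2/3}$ and $\epsilon^{-2}$, and they deteriorate as the degree of the boundaries grows.

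We ask whether these rates are the right ones. The regret is far from the statistical rate $\sqrt T$. The oracle complexity $\epsilon^{-2}$ looks harder to improve, since it is what a learner with optimal regret spends if it makes one call per round. We show that both can be improved at once, and we determine the optimal rates with and without the restriction to linear perturbations. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & Perturbation & Regret & Calls for accuracy $\epsilon$\\
\midrule
\citet[Theorem 1]{brs2023} & linear & $\mathrm{poly}(\alpha)\,T^{\frac{4-2\beta}{4-\beta}}$ & $\mathrm{poly}(\alpha)\,\epsilon^{-2/\beta}$\\
Theorems \ref{thm:linupper} and \ref{thm:linlower} & linear & $(\alpha T)^{\frac{2}{2+\beta}}$ & $(\alpha/\epsilon)^{2/\beta}$\\
Theorems \ref{thm:main} and \ref{thm:lower} & digits & $\sqrt{T\log(\alpha T)}$ & $\epsilon^{-1}\log(\alpha/\epsilon)$\\
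\bottomrule
\end{tabular}
\caption{Rates for fixed $\beta$, omitting polynomial factors in the dimension, diameter and bracketing entropy. The last two rows are tight up to these factors and logarithms.}
\label{tab}
\end{table}

Our algorithm has two ingredients. The first is a perturbation that is linear in a short binary encoding of $\theta$, in the manner of generalized FTPL \citep{dudik2020,wang2022}. It stabilizes the grid cell of the leader at a price logarithmic in the resolution. This alone does not save oracle calls, because holding one leader for $n$ rounds can multiply the regret by $\sqrt n$. The second ingredient removes that factor. We show that the cost of using an outdated leader is controlled by the variance of its loss over the epoch. A bandit algorithm that chooses between \emph{two} independent outdated leaders beats their average by an amount proportional to the same variance, and the two terms cancel. This step is related to the two-probe algorithm of \citet{bhaskara2023}, where a hint reveals the better of two leaders in advance; our learner has no hints. Our contributions are the following.
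\begin{itemize}
\item In Section~\ref{sec:paired} we introduce the algorithm and prove a general regret bound, Proposition~\ref{prop:template}. Its core is the variance cancellation of Lemma~\ref{lem:pair}.
\item Theorem~\ref{thm:main} is our main result. Under the hypotheses of \citet{brs2023}, a budget of $Q$ calls gives regret $O(\sqrt{mT}+mT/Q)$ plus a term polynomial in $m$ and the bracketing entropy, where $m=\Otil(d/\beta)$. Theorem~\ref{thm:lower} shows that both leading terms are necessary, whatever perturbation is used.
\item In Corollary~\ref{cor:piecewise} we specialize to piecewise continuous losses with boundaries of degree $r$. The regret falls from $T^{(4r-2)/(4r-1)}$ to $\sqrt T$, and the oracle complexity from $\epsilon^{-2r}$ to $\epsilon^{-1}$.
\item In Section~\ref{sec:linear} we treat linear perturbations. Theorem~\ref{thm:linupper} retunes the algorithm of \citet{brs2023} and lowers its exponent to $2/(2+\beta)$. Theorem~\ref{thm:linlower} shows that no algorithm with linear perturbations has a better exponent, even with unlimited oracle calls.
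\end{itemize}
The next section fixes the model. Appendix~\ref{app:related} discusses earlier work, and the remaining appendices contain the proofs.

\section{Formal Setting and Notation}\label{sec:setting}

Fix a parameter space $\Theta$, a context space $\cZ$, a loss $\ell:\Theta\times\cZ\to[0,1]$, a class $\cM$ of distributions on $\cZ$, and a horizon $T\ge2$. In round $t$ the learner plays $\theta_t\in\Theta$ and then receives $z_t$. We write
\[
L_t(\theta)=\sum_{s\le t}\ell(\theta,z_s),\qquad
\reg_T=\sum_{t=1}^T\ell(\theta_t,z_t)-\inf_{\theta\in\Theta}L_T(\theta).
\]
By default the adversary is \emph{non-reactive}: the law of $z_t$ given $z_{1:t-1}$ belongs to $\cM$, and $z_{1:T}$ is independent of the learner's random bits. This is the setting in which the lazy algorithm of \citet{brs2023} operates.\footnote{If $\Theta=\{0,1\}$, $\ell(\theta,z)=\I[\theta=z]$ and $z_t=\theta_{t-1}$, then a learner that holds its action for epochs of $n\ge3$ rounds has linear regret.} We also consider \emph{reactive} adversaries. Such an adversary chooses the law of $z_t$ in $\cM$ as a function of everything that happened before round $t$, and draws $z_t$ independently of the bits that the learner uses in round $t$.

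\begin{definition}\label{def:oracle}
A $\gamma$-approximate ERM oracle is a fixed map that, given an objective $F:\Theta\to\R$, returns $\erm(F)\in\Theta$ with $F(\erm(F))\le\inf_\Theta F+\gamma$. It is exact if $\gamma=0$.
\end{definition}

For $\gamma=0$ this is Definition 2.2 of \citet{brs2023}. As in their Algorithm 1, our algorithms call it on $L_t+\omega$ for a random perturbation $\omega$. A perturbation is \emph{linear} if $\omega(\theta)=\ip{u}{\theta}$ for some vector $u$. We next recall their notion of complexity and the hypotheses of their main theorem.

\begin{definition}[\citealp{brs2023}, Definition 3.1]
Let $\rho(\cdot,\cdot,z)$ be a pseudo-metric on $\Theta$ for each $z$. The generalized bracketing number $\bracknum(\Theta,\rho,\delta)$ is the least number of pairs $(\theta^j,\cB_j)$, with $\theta^j\in\Theta$ and the sets $\cB_j$ covering $\Theta$, such that
$\E_{z\sim\nu}\sup_{\theta\in\cB_j}\rho(\theta,\theta^j,z)\le\delta$ for every $j$ and every $\nu\in\cM$.
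\end{definition}

\begin{assumption}\label{ass:main}
The set $\Theta\subset\R^d$ has $\ell_1$ diameter at most $D$, where $D\ge1$. There are $\alpha\ge1$, $\beta\in(0,1]$ and a pseudo-metric $\rho$ such that, for all $\theta,\theta',z$,
\begin{equation}\label{eq:iso}
|\ell(\theta,z)-\ell(\theta',z)|\le\rho(\theta,\theta',z),\qquad
\sup_{\nu\in\cM}\E_{z\sim\nu}\,\rho(\theta,\theta',z)\le\alpha\|\theta-\theta'\|_1^\beta .
\end{equation}
Moreover $N=\bracknum(\Theta,\rho,1/T)$ is finite. We put $\Lambda=11+6\log N$.
\end{assumption}

The first inequality in \eqref{eq:iso} is the one used in the proof and in all applications in \citet{brs2023}.\footnote{Their statement compares $\ell$ and $\rho$ only in expectation, which is not sufficient. Let $\cM$ contain only the uniform law on $[0,1]$, let $\theta\in[0,1]$ index the finite sets $S_\theta\subset[0,1]$, and let $\ell(\theta,z)=\I[z\notin S_\theta]$. Then $\rho\equiv0$ passes the comparison in expectation, yet every learner has regret $T$.} The second is their pseudo-isometry property. We say that Assumption~\ref{ass:main} holds \emph{locally uniformly} if, for all $\theta\in\Theta$ and $u>0$,
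\begin{equation}\label{eq:local}
\sup_{\nu\in\cM}\E_{z\sim\nu}\sup_{\theta'\in\Theta:\,\|\theta'-\theta\|_1\le u}\rho(\theta,\theta',z)\le\alpha u^\beta .
\end{equation}
This implies both pseudo-isometry and $N<\infty$. Our upper bounds do not require \eqref{eq:local}, and our lower bounds hold even under it.

A learner that knows the past losses as explicit functions can simulate the oracle by brute force. Lower bounds on oracle calls therefore need a query model, and we use one in the style of \citet{hazan2016} and \citet{agarwal2019}.

\begin{definition}\label{def:blackbox}
A \emph{$(Q,P)$-learner} knows $\Theta$ and $T$, has unlimited computation, and accesses the contexts in only two ways. In round $t$, before playing, it may \emph{call} the oracle on $\sum_{s<t}a_s\ell(\cdot,z_s)+\omega$, with real weights $a_s$ and a function $\omega$ of its choice. It may also \emph{probe} any point $\theta$ to learn $\ell(\theta,z_s)$ for one $s<t$. Its play reveals $\ell(\theta_t,z_t)$ and counts as a probe. It makes at most $Q$ calls and $P\ge T$ probes in total. It is \emph{linear} if all of its perturbations are linear.
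\end{definition}

The algorithms in this paper and in \citet{brs2023} are of this kind, with $P=T$.

\paragraph{Notation} We write $[T]=\{1,\dots,T\}$ and $\|\cdot\|$ for the Euclidean norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and $\Otil(\cdot)$ also hides logarithms. For epoch length $n$, epoch $\tau$ is $\cI_\tau=\{(\tau-1)n+1,\dots,\min(\tau n,T)\}$. All suprema and oracle outputs are assumed measurable.

\section{Paired Perturbed Leaders and Coded Covers}\label{sec:paired}

In this section $\Theta$ is arbitrary. We cover it by finitely many cells and give each cell a binary name, through which it is perturbed.

\begin{definition}\label{def:cover}
A \emph{coded cover} with length $M$ and distance $\Delta\ge1$ is a family of nonempty sets $(\Theta_c)_{c\in\cC}$ with union $\Theta$, indexed by a set $\cC\subset\{\pm1\}^M$ whose elements differ pairwise in at least $\Delta$ coordinates. Its \emph{cost} is $A=M^2/(2\Delta)$. For $\eta>0$ and $\xi\in\R^M$ we define
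\begin{equation}\label{eq:omega}
\omega_c=-\eta\ip{\xi}{c},\qquad \omega(\theta)=\min\{\omega_c:\theta\in\Theta_c\}.
\end{equation}
\end{definition}

The coordinates of $\xi$ will be independent with the Laplace density $\frac12e^{-|x|}$. The cells may overlap, which lets us take them closed. The oracle still optimizes over all of $\Theta$, so the learner never constructs a net. In each epoch, Algorithm~\ref{alg} draws two perturbed leaders and runs Exp3 \citep{auer2002} on them, starting from equal weights.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\State \textbf{Input:} coded cover, epoch length $n$, rate $0<\mu\le1/n$. Set $\eta=60M/(\Delta\mu)$.
\For{$\tau=1,\dots,\lceil T/n\rceil$}
  \For{$i=1,2$}
    \State Draw a fresh Laplace vector and form $\omega^i$ by \eqref{eq:omega}
    \State $\vartheta^i\gets\erm(L_{(\tau-1)n}+\omega^i)$ and $S_i\gets0$
  \EndFor
  \For{$t\in\cI_\tau$}
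    \State Draw $i_t\in\{1,2\}$ from $\pi_t(i)\propto e^{-\mu S_i}$ and play $\theta_t=\vartheta^{i_t}$
    \State $S_{i_t}\gets S_{i_t}+\ell(\theta_t,z_t)/\pi_t(i_t)$
  \EndFor
\EndFor
\end{algorithmic}
\caption{Paired Lazy FTPL}\label{alg}
\end{algorithm}

The analysis compares two potentials. For $L\in\R^{\cC}$ and $x,y\in\R$, let
\[
\Phi(L)=\E_\xi\min_{c\in\cC}\{L(c)+\omega_c\},\qquad
\smin(x,y)=-\frac1\mu\log\frac{e^{-\mu x}+e^{-\mu y}}2,\qquad
\lambda=\frac{M}{2\eta\Delta}=\frac{\mu}{120}.
\]
Suppose the cells suffer total losses $X\in[0,n]^{\cC}$ during an epoch, and let $V$ be the variance of the loss of a leader drawn before the epoch. We will see that the mean loss of this leader exceeds $\Phi(L+X)-\Phi(L)$ by $O(\lambda V)$. Since $V$ can be of order $n^2$, this is the price of laziness. With two candidates, Exp3 pays at most $\mu n\le1$ more than the soft minimum of their losses, and the soft minimum lies below their average by $\Omega(\mu V)$ in expectation. Taking $\mu$ to be a large multiple of $\lambda$ eliminates $V$.

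\begin{lemma}\label{lem:pair}
Fix $L\in\R^\cC$, $X\in[0,n]^\cC$ and $\zeta\ge0$, and let $\mu n\le1$. Let $\hat c$ be a function of $\xi$ that always satisfies $L(\hat c)+\omega_{\hat c}\le\min_c\{L(c)+\omega_c\}+\zeta$. If $c^1,c^2$ are independent copies of $\hat c$, then
\[
\E\,\smin\big(X(c^1),X(c^2)\big)\le\Phi(L+X)-\Phi(L)+\lambda\zeta^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:pair}. The error $\zeta$ enters only through $\lambda\zeta^2$, because the bias that it causes is also absorbed by the variance. This matters for discontinuous losses. The cumulative loss can jump inside a cell of any size, so even an exact oracle over $\Theta$ is only an approximate oracle over the cells. Summing over epochs gives the following bound.

\begin{proposition}\label{prop:template}
Fix a coded cover of cost $A$. Suppose that each cell has surrogate losses $\bar\ell_t(c)\in[0,1]$, determined by $z_{1:t}$, with sums $\bar L_t(c)=\sum_{s\le t}\bar\ell_s(c)$. Suppose that for a constant $\delta$ and a random variable $\Gamma$,
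\begin{enumerate}
\item[(a)] $\E_{z_t\sim\nu}|\ell(\theta,z_t)-\bar\ell_t(c)|\le\delta$ for all $t$, $z_{1:t-1}$, $\nu\in\cM$, $c\in\cC$ and $\theta\in\Theta_c$;
\item[(b)] $0\le\bar L_t(c)-\inf_{\Theta_c}L_t\le\Gamma$ for all $t$ and $c$.
\end{enumerate}
Then Algorithm~\ref{alg} with a $\gamma$-approximate oracle satisfies
\[
\E[\reg_T]\le\frac{120A}{\mu}+\mu T+2\delta T+\E\Gamma+\Big\lceil\frac Tn\Big\rceil\frac{\mu}{120}\,\E(\gamma+\Gamma)^2 .
\]
When $n=1$, the bound also holds against reactive adversaries.
\end{proposition}

We prove this in Appendix~\ref{app:template}. The first two terms form the usual tradeoff for a learner that updates in every round, although the algorithm may wait $1/\mu$ rounds between calls.

\section{Digit Perturbations and Piecewise Continuous Functions}\label{sec:digits}

We now build a coded cover under Assumption~\ref{ass:main}. Let
\[
b=\big\lceil\log_2\big(dD(\alpha T)^{1/\beta}\big)\big\rceil,\qquad m=db .
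\]
Enclose $\Theta$ in a cube of side $D$ and divide the cube into closed subcubes of side $D2^{-b}$. The cells are the nonempty intersections of $\Theta$ with these subcubes. Each is identified by a vector $x\in\{0,1\}^m$ of binary digits, $b$ for each coordinate. Fix a matrix $\mathbf G\in\mathbb F_2^{8m\times m}$ such that $\mathbf Gx$ has at least $2m$ nonzero entries whenever $x\neq0$, and name the cell $x$ by $c=((-1)^{(\mathbf Gx)_k})_{k\le8m}$. We call this the \emph{digit cover}. Its cost is $16m$.

Such a matrix exists by the Gilbert--Varshamov argument. For uniformly random $\mathbf G$, Hoeffding's inequality shows that each $x\ne0$ fails with probability at most $e^{-m}$, so $\mathbf G$ fails with probability at most $(2/e)^m$. The explicit codes of \citet{justesen1972} may be used at the price of a constant factor.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold and let the oracle be $\gamma$-approximate. Put $\kappa=\gamma+\Lambda$, or $\kappa=\gamma$ if the assumption holds locally uniformly. For every $n\in[T]$, Algorithm~\ref{alg} with the digit cover and $\mu=1/n$ makes $2\lceil T/n\rceil$ oracle calls and satisfies
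\begin{equation}\label{eq:mainn}
\E[\reg_T]\le O\Big(mn+\frac Tn+\kappa+\frac{T\kappa^2}{n^2}\Big).
\end{equation}
In particular, for every budget $Q\ge2$ there is a choice of $n$ with at most $Q$ calls and
\begin{equation}\label{eq:mainQ}
\E[\reg_T]\le O\Big(\sqrt{mT}+\frac{mT}{Q}+m\kappa^2\Big).
\end{equation}
Against reactive adversaries, $n=1$ and a suitable $\mu$ give $\E[\reg_T]\le O((1+\kappa)\sqrt{mT})$.
\end{theorem}

Thus $O(\sqrt{mT})$ calls suffice for regret $O(\sqrt{mT}+m\kappa^2)$. At any horizon exceeding a constant multiple of $m/\epsilon^2+m\kappa^2/\epsilon$, average regret $\epsilon$ requires only $O(m/\epsilon)$ calls. The parameters $\alpha$ and $\beta$ affect the leading terms only through the number of digits. The proof, in Appendix~\ref{app:main}, takes the surrogate loss of a cell to be the loss of a fixed point in it, and bounds $\Gamma$ using the brackets.

The perturbation is not linear in $\theta$, so it asks more of the oracle than the one in Theorem~1 of \citet{brs2023}. Section~\ref{sec:linear} shows that some such change is unavoidable. The perturbation is nevertheless succinct. If the enclosing cube is $[0,D]^d$, then minimizing $L_t+\omega$ amounts to minimizing $L_t(\theta)-\eta\sum_k\xi_k(1-2y_k)$ over $\theta\in\Theta$, binary vectors $x,y$ and an integer vector $v$, subject to
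\[
0\le\theta_i-D\sum_{j=1}^b2^{-j}x_{ij}\le D2^{-b}\quad(i\in[d]),\qquad \mathbf Gx=y+2v .
\]
When ERM is a mixed-integer program, this adds $O(m)$ variables and linear constraints. The parities can also be dropped: naming each cell by its own digits gives cost $m^2/2$. The same proof then yields Theorem~\ref{thm:main} with $m^2$ in place of $m$, and $\omega$ becomes a sum of univariate step functions.

The next result shows that \eqref{eq:mainQ} has the right form.

\begin{theorem}\label{thm:lower}
Let $Q\ge1$, $P\ge T$ and $k=\lfloor d/\lceil\log_2(8P)\rceil\rfloor$. There is a problem on $\Theta=\{0,1\}^d$, with an exact oracle, that satisfies Assumption~\ref{ass:main} locally uniformly with $\alpha=\beta=1$, and on which every $(Q,P)$-learner has
\[
\E[\reg_T]\ge\Omega\Big(\min\Big\{T,\ \sqrt{dT}+\frac{kT}{Q}\Big\}\Big)
\]
against some non-reactive adversary.
\end{theorem}

On this problem $m=O(d\log(dT))$. Hence, for polynomially many probes and $k\ge1$, Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to logarithms, jointly in $d$, $T$ and $Q$. The proof, in Appendix~\ref{app:lower}, hides a few profitable intervals that can be detected only by calling the oracle.

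\subsection{Piecewise Continuous Prediction}

Write $\theta=(\theta_0,w_1,\dots,w_J)\in\R^d$, and fix a feature map $\psi$ on $\cZ$ with $\|\psi(z)\|_\infty\le B$, where $B\ge1$. We consider losses of the form
\begin{equation}\label{eq:piecewise}
\ell(\theta,z)=g_{s(\theta,z)}(\theta_0,z),\qquad s(\theta,z)=\big(\sign\ip{w_j}{\psi(z)}\big)_{j\le J},
\end{equation}
where each $g_s(\cdot,z)$ takes values in $[0,1]$ and is $1$-Lipschitz in $\ell_1$. The $K$-piece tournament losses of \citet{brs2023} have this form with $J=\binom K2$.

\begin{corollary}\label{cor:piecewise}
Let $\ell$ be as in \eqref{eq:piecewise}, let $\Theta$ have $\ell_1$ diameter at most $D$, where $D\ge1$, and let $\gamma\le1$. Suppose that for some $r\ge1$ and $\sigma\in(0,1]$,
\begin{equation}\label{eq:anti}
\pp_{z\sim\nu}\big(|\ip{w_j}{\psi(z)}|\le u\big)\le u^{1/r}/\sigma
\qquad\text{for all }\theta\in\Theta,\ j\in[J],\ \nu\in\cM,\ u>0 .
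\end{equation}
Then with at most $Q\ge2$ calls, Algorithm~\ref{alg} has expected regret $O(\sqrt{mT}+mT/Q)$, where $m=O(dr\log(dDJBT/\sigma))$.
\end{corollary}

For boundaries of degree $r$, take $\psi$ to be the vector of monomials. Then \eqref{eq:anti} follows directly from the polynomial smoothness assumed in Theorem 3 of \citet{brs2023}. For affine boundaries it follows from directional smoothness, as we check in Appendix~\ref{app:piecewise} after proving the corollary. Since $\sigma$ appears only inside a logarithm, the bound remains polynomial in the dimension even if $\sigma$ is exponentially small.

\subsection{Multi-Step Planning}

Appendix H of \citet{brs2023} verifies Assumption~\ref{ass:main} for open-loop planning in noisy hybrid systems with affine mode boundaries. There $d$ is the dimension of a whole plan, $\beta=1$, and $\Lambda=O(d\log(\alpha T))$. The constant $\alpha$ is polynomial in the planning horizon, the number of modes, the Lipschitz and norm bounds, and the inverse margin and noise level. With these values and an exact oracle, Theorem~\ref{thm:main} gives regret $\Otil(\sqrt{dT}+d^3)$ and oracle complexity $\Otil(d/\epsilon)$. The earlier bounds were $T^{2/3}$ and $\epsilon^{-2}$, multiplied by polynomials in $d$ and $\alpha$.

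\section{Linear Perturbations}\label{sec:linear}

We now return to Algorithm 2 of \citet{brs2023}. Throughout epoch $\tau$ it plays an exact minimizer of $L_{(\tau-1)n}(\theta)-\eta\ip{\xi}{\theta}$, where $\xi\in\R^d$ is a fresh vector of independent standard exponential variables.

\begin{theorem}\label{thm:linupper}
Let Assumption~\ref{ass:main} hold, let $Q\in[T]$, and put $U=8\alpha T(8d^3D^2/Q)^{\beta/2}$. With $n=\lceil T/Q\rceil$ and $\eta=U/(dD)$, this algorithm makes at most $Q$ calls and has $\E[\reg_T]\le2U+2Q\Lambda$. For the best choice of $Q$,
\[
\E[\reg_T]\le O\Big((\alpha T)^{\frac2{2+\beta}}(d^3D^2\Lambda)^{\frac\beta{2+\beta}}\Big).
\]
\end{theorem}

The exponent $2/(2+\beta)$ is strictly smaller than $(4-2\beta)/(4-\beta)$ for every $\beta<1$. The proof in Appendix~\ref{app:linupper} is the self-bounding argument of \citet{brs2023}, with the resulting inequality solved more sharply and a different epoch length. The main point of this section is that nothing more can be gained.

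\begin{theorem}\label{thm:linlower}
There is a universal constant $C$ with the following property. Let $\alpha\ge1$, $\beta\in(0,1]$, $Q\in\{1,2,\dots,\infty\}$ and $C\log(2P)\le d\le T\le P$. There is a problem with an exact oracle that satisfies Assumption~\ref{ass:main} locally uniformly, with $D=2\sqrt d$ and $\Lambda=O(d\log T)$, and a non-reactive adversary against which every linear $(Q,P)$-learner has
\[
\E[\reg_T]\ge\Omega\Big(\min\Big\{T,\ (\alpha T)^{\frac2{2+\beta}}d^{-\frac\beta{2+\beta}}+\frac{\alpha T}{(dQ)^{\beta/2}}\Big\}\Big).
\]
\end{theorem}

For polynomially many probes we may take $d=O(\log T)$, and Theorems~\ref{thm:linupper} and~\ref{thm:linlower} then match up to logarithms for every budget. In particular, when $\beta=1$ the rates $T^{2/3}$ and $\epsilon^{-2}$ are optimal for linear perturbations, although Theorem~\ref{thm:main} improves both.

The construction, in Appendix~\ref{app:linlower}, hides a sparse random set of good parameters among the lattice points of a ball. The adversary removes them one spherical shell at a time. Every inner point is the midpoint of two points of larger norm with the same past losses, so a linearly perturbed oracle never has to reveal an inner point. The learner therefore pays for each shell. A lattice of spacing $u$ has about $u^{-2}$ shells, and pseudo-isometry allows a removal in an $\alpha u^\beta$ fraction of the rounds. Equating $u^{-2}$ with $\alpha u^\beta T$ gives the exponent.

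The losses in this construction do not have a bounded number of pieces. We leave open whether linear perturbations can do better for the special losses \eqref{eq:piecewise}.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Smoothed Online Learning}
The closest work is \citet{brs2023}, from which we take the setting, the hypotheses and the applications. Lemmas~\ref{lem:conc} and~\ref{lem:move} below are versions of their Proposition 3.1 and Lemma E.1. For adversaries with density at most $1/\sigma$ against a fixed measure, \citet{block2022} and \citet{haghtalab2022} gave oracle-efficient algorithms, together with lower bounds polynomial in $1/\sigma$. Those lower bounds concern oracles whose objectives consist of data points, so they do not apply to \eqref{eq:omega}.

More recently, \citet{buzaglo2026} obtained $\Otil(\sqrt T)$ regret for classification with i.i.d.\ inputs. \citet{voitovych2026} obtained $\Otil(d\sqrt{T/\sigma})$ for an unknown base measure, in classification and in parametric regression with convex Lipschitz losses. These algorithms need only a weighted ERM oracle on the observed data, which is a weaker requirement than ours. On the other hand, they call it in every round, and they require a common dominating measure, which Assumption~\ref{ass:main} does not provide. For piecewise Lipschitz losses, $\Otil(\sqrt T)$ regret is also attainable by sampling from exponential weights \citep{cohen2017,balcan2018,haghtalab2021}, a different computational primitive from optimization.

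\paragraph{Follow the Perturbed Leader}
The method of \citet{kalai2005} was extended to non-convex Lipschitz losses, with linear perturbations, by \citet{agarwal2019} and \citet{suggala2020}. Perturbing a short feature vector of the action is the generalized FTPL of \citet{dudik2020}, who also use binary encodings. Multiplicative stability under Laplace noise, as in Lemma~\ref{lem:shift}, follows the argument of \citet{wang2022}; see also \citet{abernethy2019} and the separation condition of \citet{block2025}. On a finite net, these methods already give $\sqrt T$ regret with one call per round. What we add on the algorithmic side is the reduction to order $\sqrt T$ calls, the full tradeoff, and the treatment of an oracle that optimizes discontinuous losses over all of $\Theta$. The potential $\Phi$ is that of \citet{abernethy2014}, and Lemma~\ref{lem:second} is in the spirit of the differential consistency of \citet{abernethy2015}. Parity constraints were combined with optimization oracles by \citet{ermon2013}, for approximate counting.

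\paragraph{Two Leaders and Few Oracle Calls}
\citet{bhaskara2023} draw two independent perturbed leaders in each round and are told which will do better. Their reverse prophet inequality shows that the better one is as good as a leader that has seen the next loss. Lemma~\ref{lem:pair} is a counterpart for a soft minimum over a whole epoch. A soft minimum can be attained without hints, but its advantage is only quadratic in the gap between the candidates, which is why we need a variance bound on $\Phi$. For linear losses, the lazy leader of \citet{kalai2005} already makes $O(\sqrt T)$ calls, by rounding the cumulative loss vector to a random grid. That device relies on linearity. A tradeoff of the same shape as \eqref{eq:mainQ} holds for experts with a budget on switches \citep{altschuler2018}, where the learner reads every loss vector in full.

\paragraph{Oracle Lower Bounds}
Hiding a sequence of good experts from an optimization oracle is the idea behind the lower bound of \citet{hazan2016}, whose oracle admits no perturbation. Theorem~\ref{thm:linlower} arranges the hidden experts so that linear perturbations do not expose them. Slicing a grid into spherical layers goes back to \citet{behrend1946}, and convex layers of grids are studied by \citet{harpeled2013}. \citet{attias2026} prove an $\Omega(T/Q)$ bound for classification with an unperturbed ERM oracle and an unknown class. Theorem~\ref{thm:lower} has the same dependence on $Q$, allows arbitrary perturbations on a known parameter space, and captures the dimension.

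\section{Proof of Lemma \ref{lem:pair}}\label{app:pair}

We may assume $|\cC|\ge2$, since otherwise the claim is immediate. Fix $L$ and define
\[
G_c=L(c)+\omega_c-\min_{c'\ne c}\{L(c')+\omega_{c'}\},\qquad F_c(u)=\pp(G_c\le u),\qquad p(c)=F_c(0).
\]
The codewords are distinct and $\xi$ has a density. Hence $G_c$ has no atoms, the minimizer of $L(c)+\omega_c$ is almost surely unique, and $p$ is its law. We first control the distribution of the margins.

\begin{lemma}\label{lem:shift}
For all $c\in\cC$ and $u\ge0$, we have $F_c(u)\le e^{\lambda u}p(c)$ and $F_c(-u)\ge e^{-\lambda u}p(c)$.
\end{lemma}
\begin{proof}
Let $s=u/(2\eta\Delta)$. For every $c'\neq c$, the translation $\xi\mapsto\xi+sc$ lowers $\omega_c-\omega_{c'}$ by $\eta s\ip{c}{c-c'}\ge2\eta s\Delta=u$. It therefore maps $\{G_c\le v+u\}$ into $\{G_c\le v\}$ for every $v$. The density at $\xi+sc$ is at least $e^{-sM}=e^{-\lambda u}$ times the density at $\xi$. Thus $F_c(v)\ge e^{-\lambda u}F_c(v+u)$. Take $v=0$ and $v=-u$.
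\end{proof}

This yields a second-order lower bound on the growth of the potential.

\begin{lemma}\label{lem:second}
If $X\in[0,n]^\cC$ and $\lambda n\le1/4$, then $\Phi(L+X)-\Phi(L)\ge\E_pX-9\lambda\var_p(X)$.
\end{lemma}
\begin{proof}
Let $Y=X-\E_pX$. For the same $\xi$, let $c_0$ minimize $L(c)+\omega_c$ and let $c_1$ minimize $L(c)+X(c)+\omega_c$. The second minimum exceeds the first by at least $X(c_1)$, and $\E Y(c_0)=0$. Therefore
\begin{equation}\label{eq:growth}
\Phi(L+X)-\Phi(L)\ge\E X(c_1)=\E_pX-\E[Y(c_0)-Y(c_1)].
\end{equation}
If $c_0\ne c_1$, the optimality of $c_0$ and of $c_1$ gives
\[
0\le-G_{c_0}\le G_{c_1}=L(c_1)+\omega_{c_1}-L(c_0)-\omega_{c_0}\le Y(c_0)-Y(c_1).
\]
If $c$ is whichever of $c_0,c_1$ has the larger value of $|Y|$, it follows that $|G_c|\le Y(c_0)-Y(c_1)\le2|Y(c)|$. So, whether or not $c_0=c_1$,
\[
Y(c_0)-Y(c_1)\le\sum_{c\in\cC}2|Y(c)|\cdot\I\big[|G_c|\le2|Y(c)|\big].
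\]
By Lemma~\ref{lem:shift}, $\pp(|G_c|\le u)\le2\sinh(\lambda u)p(c)\le\frac94\lambda u\,p(c)$ whenever $\lambda u\le1/2$. We apply this with $u=2|Y(c)|\le2n$ to get $\E[Y(c_0)-Y(c_1)]\le9\lambda\sum_cp(c)Y(c)^2$, and substitute in \eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
If $\lambda\zeta>1/2$, then $\lambda\zeta^2>1/(4\lambda)\ge n$. The claim then holds because the soft minimum is at most $n$ and $\Phi(L+X)\ge\Phi(L)$.

Now suppose that $\lambda\zeta\le1/2$, and let $q$ be the law of $\hat c$. The event $\hat c=c$ implies $G_c\le\zeta$ and is implied by $G_c<-\zeta$. Lemma~\ref{lem:shift} thus gives $e^{-\lambda\zeta}p\le q\le e^{\lambda\zeta}p$. In particular $q\ge p/2$ and $|q-p|\le2\lambda\zeta p$. With $V=\var_p(X)$, we obtain
\begin{align*}
\var_q(X)&=\min_{a\in\R}\E_q(X-a)^2\ge V/2,\\
\E_qX-\E_pX&=\sum_c(q(c)-p(c))(X(c)-\E_pX)\le2\lambda\zeta\sqrt V\le\lambda V+\lambda\zeta^2 .
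\end{align*}
Since $\log\cosh u\ge u^2/3$ for $|u|\le1$, all $x,y\in[0,n]$ satisfy
\[
\smin(x,y)=\frac{x+y}2-\frac1\mu\log\cosh\frac{\mu(x-y)}2\le\frac{x+y}2-\frac\mu{12}(x-y)^2 .
\]
Using independence and $\mu=120\lambda$, we conclude that
\[
\E\,\smin\big(X(c^1),X(c^2)\big)\le\E_qX-\frac\mu6\var_q(X)\le\E_qX-10\lambda V\le\E_pX-9\lambda V+\lambda\zeta^2 .
\]
Lemma~\ref{lem:second} applies because $\lambda n\le1/120$, and it finishes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:template}}\label{app:template}

Fix an epoch $\cI_\tau=\{t_0+1,\dots,t_1\}$. Let $\cG$ be generated by everything before the epoch, together with the contexts of the epoch. For a non-reactive adversary, and for a reactive one when $n=1$, the learner's bits in this epoch are independent of $\cG$.

\paragraph{The bandit step.}
This is the usual analysis of Exp3, stopped before the soft minimum is replaced by a minimum. Condition on $\cG$ and on $\vartheta^1,\vartheta^2$. Let $\hat\ell_t(i)=\I[i_t=i]\,\ell(\vartheta^i,z_t)/\pi_t(i)$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log(1+y)\le y$, we see that in round $t$ the quantity $\smin(S_1,S_2)$ increases by
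\[
-\frac1\mu\log\sum_i\pi_t(i)e^{-\mu\hat\ell_t(i)}\ \ge\ \ell(\theta_t,z_t)-\frac\mu2\sum_i\pi_t(i)\hat\ell_t(i)^2 .
\]
The last sum has expectation at most $2$. The final value of $S_i$ has expectation $Y_i=\sum_{t\in\cI_\tau}\ell(\vartheta^i,z_t)$. Since $\smin$ is concave and $\smin(0,0)=0$, summing over the epoch, applying Jensen's inequality and removing the conditioning gives
\begin{equation}\label{eq:step1}
\E\sum_{t\in\cI_\tau}\ell(\theta_t,z_t)\le\E\,\smin(Y_1,Y_2)+\mu|\cI_\tau| .
\end{equation}

\paragraph{From points to cells.}
Let $c^i$ be a cell containing $\vartheta^i$ that attains the minimum defining $\omega^i(\vartheta^i)$, with ties broken in a fixed order. Put $X=\bar L_{t_1}-\bar L_{t_0}\in[0,n]^\cC$. For $t\in\cI_\tau$, the law of $z_t$ given the past and the two perturbations belongs to $\cM$. Condition (a) therefore gives $\E|Y_i-X(c^i)|\le\delta|\cI_\tau|$. As $\smin$ is $1$-Lipschitz in each argument,
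\begin{equation}\label{eq:step2}
\E\,\smin(Y_1,Y_2)\le\E\,\smin\big(X(c^1),X(c^2)\big)+2\delta|\cI_\tau| .
\end{equation}
Let $e=\max_c\{\bar L_{t_0}(c)-\inf_{\Theta_c}L_{t_0}\}$, which is $\cG$-measurable and lies in $[0,\Gamma]$. By \eqref{eq:omega}, the infimum of $L_{t_0}+\omega^i$ over $\Theta$ equals $\min_c\{\inf_{\Theta_c}L_{t_0}+\omega_c^i\}$. Hence, using (b),
\[
\bar L_{t_0}(c^i)+\omega^i_{c^i}\le L_{t_0}(\vartheta^i)+\omega^i(\vartheta^i)+e\le\min_c\{\bar L_{t_0}(c)+\omega_c^i\}+\gamma+e .
\]
Given $\cG$, the cells $c^1,c^2$ are independent and identically distributed. Lemma~\ref{lem:pair} with $\zeta=\gamma+e$ now gives
\begin{equation}\label{eq:step3}
\E\,\smin\big(X(c^1),X(c^2)\big)\le\E\big[\Phi(\bar L_{t_1})-\Phi(\bar L_{t_0})\big]+\lambda\,\E(\gamma+\Gamma)^2 .
\end{equation}

\paragraph{Summing over epochs.}
We combine \eqref{eq:step1}--\eqref{eq:step3} and sum over $\tau$. The potentials telescope to $\Phi(\bar L_T)-\Phi(0)$. Each $\omega_c$ has mean zero, so $\Phi(\bar L_T)\le\min_c\bar L_T(c)\le\inf_\Theta L_T+\Gamma$. Also $-\Phi(0)\le\eta\,\E\|\xi\|_1=\eta M=120A/\mu$. This proves the proposition. \qed

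\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:piecewise}}

\subsection{Concentration from Generalized Brackets}

We need the following version of Proposition 3.1 of \citet{brs2023}, which controls a second moment. It holds for both kinds of adversary.

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{ass:main}, for every interval $\cI\subset[T]$ there is a random variable $Z_\cI\ge0$ with $\E Z_\cI^2\le\Lambda^2$ such that, simultaneously for all $\theta,\theta'\in\Theta$,
\[
\sum_{t\in\cI}|\ell(\theta,z_t)-\ell(\theta',z_t)|\le2|\cI|\,\alpha\|\theta-\theta'\|_1^\beta+Z_\cI .
\]
\end{lemma}
\begin{proof}
Let $(\theta^j,\cB_j)_{j\le N}$ be brackets at scale $1/T$. Replace $\rho$ by $\min(\rho,1)$, which is a pseudo-metric and preserves \eqref{eq:iso} and the bracket property. For $f:\cZ\to[0,1]$, write $\bar f=\sup_{\nu\in\cM}\E_\nu f$. Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives
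\[
\E\exp\Big(\sum_{t\in\cI}f(z_t)-2|\cI|\bar f\Big)\le1 .
\]
Let $W$ be the maximum of this exponent over the functions $f_j=\sup_{\theta\in\cB_j}\rho(\theta,\theta^j,\cdot)$ and $f_{jk}=\rho(\theta^j,\theta^k,\cdot)$. Then $\E e^W\le2N^2$, and $W\ge0$ because $f_{jj}=0$.

If $\theta\in\cB_j$ and $\theta'\in\cB_k$, the triangle inequality gives $\rho(\theta,\theta',\cdot)\le f_j+f_{jk}+f_k$ and $\bar f_{jk}\le\alpha\|\theta-\theta'\|_1^\beta+2/T$. Also $\bar f_j,\bar f_k\le1/T$. The claimed inequality thus holds with $Z_\cI=3W+8$. Finally, $\log^2$ is concave on $[e,\infty)$, so $\E(1+W)^2\le\log^2(2eN^2)$. Hence $(\E Z_\cI^2)^{1/2}\le3\log(2eN^2)+5\le\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Every cell of the digit cover has $\ell_1$ diameter at most $dD2^{-b}\le(\alpha T)^{-1/\beta}$. We check the conditions of Proposition~\ref{prop:template} in the two cases.

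In the general case, fix $\bar\theta_c\in\Theta_c$ and let $\bar\ell_t(c)=\ell(\bar\theta_c,z_t)$. By \eqref{eq:iso}, condition (a) holds with $\delta=1/T$. By Lemma~\ref{lem:conc} with $\cI=[T]$, condition (b) holds with $\Gamma=2+Z_{[T]}$, and $(\E\Gamma^2)^{1/2}\le\Lambda+2$.

In the locally uniform case, let $\bar L_t(c)=\inf_{\Theta_c}L_t$ and $\bar\ell_t=\bar L_t-\bar L_{t-1}$. Then $\bar\ell_t(c)$ lies between the infimum and the supremum of $\ell(\cdot,z_t)$ on $\Theta_c$. So it lies in $[0,1]$, and for $\theta\in\Theta_c$ it differs from $\ell(\theta,z_t)$ by at most $\sup_{\theta'\in\Theta_c}\rho(\theta,\theta',z_t)$. By \eqref{eq:local}, condition (a) holds with $\delta=1/T$. Condition (b) holds with $\Gamma=0$.

In either case, since $A=16m$ and $\lceil T/n\rceil\le2T/n$, the proposition gives
\[
\E[\reg_T]\le O\Big(\frac m\mu+\mu T+\kappa+\frac{\mu T\kappa^2}n\Big).
\]
Setting $\mu=1/n$ proves \eqref{eq:mainn}. For the other two claims we may assume $T\ge m$, since otherwise $\reg_T\le T\le\sqrt{mT}$ for any choice of parameters.

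Given $Q$, let $Q'=\min(Q,\lceil\sqrt{mT}\rceil)\in[2,T]$ and $n=\lceil T/\lfloor Q'/2\rfloor\rceil$. The algorithm then makes at most $Q'$ calls, and $2T/Q'\le n\le4T/Q'$. The right side of \eqref{eq:mainn} is $O(mT/Q'+Q'+\kappa+\kappa^2Q'^2/T)$. As $Q'\le2\sqrt{mT}$ and $\kappa\le1+\kappa^2$, this proves \eqref{eq:mainQ}. For reactive adversaries, take $n=1$ and $\mu=\sqrt{m/T}/(1+\kappa)$. \qed

\subsection{Proof of Corollary \ref{cor:piecewise}}\label{app:piecewise}

Take $\rho(\theta,\theta',z)=|\ell(\theta,z)-\ell(\theta',z)|\le1$. Fix $\theta$ and $u\le1$. If $|\ip{w_j}{\psi(z)}|>Bu$ for every $j$, then all $\theta'$ within $\ell_1$ distance $u$ of $\theta$ have the same sign vector as $\theta$, and so $\rho(\theta,\theta',z)\le u$. By \eqref{eq:anti} and a union bound, the left side of \eqref{eq:local} is at most
\[
u+J(Bu)^{1/r}/\sigma\le(2JB/\sigma)\,u^{1/r}.
\]
The final bound is trivially valid for $u>1$. Thus \eqref{eq:local} holds with $\alpha=2JB/\sigma$ and $\beta=1/r$, and Theorem~\ref{thm:main} applies with $\kappa\le1$. \qed

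\medskip
We also verify \eqref{eq:anti} for affine boundaries. Let $z\in[-B,B]^k$ and $\psi(z)=(z,1)$, and let $w=(w',w'')$ be a unit vector with $w''\in\R$. Directional smoothness means that each projection of $z$ on a unit vector has density at most $1/\sigma_{\rm dir}$. If $\|w'\|\ge1/(4B\sqrt k)$, then $\pp(|\ip{w}{\psi(z)}|\le u)\le8B\sqrt k\,u/\sigma_{\rm dir}$. Otherwise $|\ip{w}{\psi(z)}|\ge(\sqrt{15}-1)/4>1/2$ always, and the probability is at most $2u$. So \eqref{eq:anti} holds with $r=1$ and $\sigma=\min(1,\sigma_{\rm dir})/(8B\sqrt k)$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $\cZ$ be the set of functions $\{0,1\}^d\to\{0,1\}$, let $\ell(\theta,z)=z(\theta)$, and let $\cM$ contain all distributions. Then \eqref{eq:local} holds with $\rho=\I[\theta\neq\theta']$ and $\alpha=\beta=1$. The oracle breaks ties lexicographically. It suffices to prove the two terms separately.

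The first term is the classical bound for experts. Let $d'=\min(d,T)$ and form $d'$ intervals of $\lfloor T/d'\rfloor$ rounds, with zero loss in any remaining rounds. In interval $i$ the loss is $|\theta_i-y_t|$, where $\theta_i$ is the $i$th coordinate and the $y_t$ are independent fair bits. By Khintchine's inequality, every learner has expected regret at least $d'\sqrt{\lfloor T/d'\rfloor/8}\ge\frac14\min(T,\sqrt{dT})$.

For the second term, assume $k\ge1$ and put $Q'=\max(Q,k)$, so that $kT/Q'=\min(T,kT/Q)$. If $16Q'>T$, this is at most $\min(T,16k)\le\min(T,4\sqrt{dT})$, and the first bound covers it. We may therefore assume that $S=16Q'$ is at most $T$.

\paragraph{The adversary.}
Let $s=\lceil\log_2(8P)\rceil$, and let $\theta^{(1)},\dots,\theta^{(k)}$ be disjoint blocks of $s$ coordinates of $\theta$. Form $S$ consecutive slots of $h=\lfloor T/S\rfloor$ rounds. For each slot $j$, draw independently a bit $y_j$ with mean $\pi=k/S\le1/2$ and a uniform word $w_j\in\{0,1\}^s$. If $j$ is the $i$th slot with $y_j=1$ and $i\le k$, the loss throughout the slot is $\I[\theta^{(i)}\ne w_j]$. In all other rounds the loss is identically $1$.

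Call $T$ minus the total loss the \emph{gain}. The best parameter matches all the words in use. With $Y=\sum_jy_j$, which has mean $k$ and variance at most $k$, its expected gain is
\[
h\,\E\min(k,Y)=h\big(k-\tfrac12\E|Y-k|\big)\ge h\big(k-\tfrac12\sqrt k\big)\ge hk/2 .
\]

\paragraph{The learner's gain.}
Fix $j$, and condition on the learner's bits and on the earlier slots. Consider how the learner would behave in slot $j$ if $y_j=0$. Let $E_j$ be the event that it would call the oracle in this slot, and let $V_j$ be the set of points that it would probe there. Both are independent of $(y_j,w_j)$.

Suppose that $y_j=1$ and that slot $j$ uses block $i$. If $E_j$ fails and no point of $V_j$ has $i$th block $w_j$, then the learner sees exactly what it would have seen with $y_j=0$, and gains nothing in the slot. Its expected gain in slot $j$ is thus at most
\[
h\pi\big(\pp(E_j)+P2^{-s}\big)\le h\pi\big(\pp(E_j)+1/8\big).
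\]
On $E_j\cap\{y_j=0\}$ the learner really does make a call in slot $j$, so $(1-\pi)\sum_j\pp(E_j)\le Q$. Its total expected gain is therefore at most $h\pi(2Q+S/8)\le hk/4$. The expected regret is at least $hk/4\ge kT/(128Q')$. \qed

\section{Proofs from Section \ref{sec:linear}}

\subsection{Proof of Theorem \ref{thm:linupper}}\label{app:linupper}

We first give a short proof of the stability estimate of \citet[Lemma E.1]{brs2023}, which rests on the monotonicity argument of \citet{suggala2020}.

\begin{lemma}\label{lem:move}
Fix $F,X:\Theta\to\R$ and let $\xi$ have independent standard exponential coordinates. Let $\theta(\xi)$ minimize $F_\xi=F-\eta\ip{\xi}{\cdot}$ and let $\theta'(\xi)$ minimize $F_\xi+X$. Then
\[
\big(\E\|\theta(\xi)-\theta'(\xi)\|_1\big)^2\le\frac{8d^2D}{\eta}\,\E\big[X(\theta(\xi))-X(\theta'(\xi))\big].
\]
\end{lemma}
\begin{proof}
Let $g\ge0$ be the suboptimality of $\theta'(\xi)$ for $F_\xi$, and let $g'\ge0$ be that of $\theta(\xi)$ for $F_\xi+X$. Then $g+g'=X(\theta(\xi))-X(\theta'(\xi))$. Fix a coordinate $i$ and $h>0$. For every $y\in\Theta$, the optimality of $\theta(\xi+he_i)$ gives
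\[
y_i\le\theta_i(\xi+he_i)+\frac{F_\xi(y)-\min F_\xi}{\eta h}.
\]
Applying this to $y=\theta(\xi)$ and to $y=\theta'(\xi)$ yields
\[
\big(\theta_i'(\xi)-\theta_i(\xi)\big)_+\le\theta_i(\xi+he_i)-\theta_i(\xi)+\frac g{\eta h}.
\]
The laws of $\xi+he_i$ and $\xi$ are at total variation distance $1-e^{-h}\le h$, and $\theta_i$ ranges over an interval of length at most $D$. So the right side has expectation at most $Dh+\E g/(\eta h)$. Adding the symmetric bound and summing over $i$, we get $\E\|\theta-\theta'\|_1\le d(2Dh+\E[g+g']/(\eta h))$. Now optimize over $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linupper}]
The adversary is non-reactive, so using one $\xi$ in all epochs does not change the expected regret. Let $X_\tau=\sum_{t\in\cI_\tau}\ell(\cdot,z_t)$, and let $\vartheta_\tau$ minimize $\sum_{\tau'<\tau}X_{\tau'}-\eta\ip{\xi}{\cdot}$. Adding $X_\tau$ raises the minimum value by at least $X_\tau(\vartheta_{\tau+1})$. Telescoping gives $\sum_\tau X_\tau(\vartheta_{\tau+1})\le L_T(\theta)+\eta\ip{\xi}{\vartheta_1-\theta}$ for every $\theta$. Hence
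\[
\E[\reg_T]\le\eta dD+\sum_\tau s_\tau,\qquad s_\tau=\E[X_\tau(\vartheta_\tau)-X_\tau(\vartheta_{\tau+1})]\in[0,n].
\]
We apply Lemma~\ref{lem:conc}, then Lemma~\ref{lem:move} conditionally on the contexts, and use Jensen's inequality to obtain
\[
s_\tau\le\Lambda+2n\alpha\big(\E\|\vartheta_\tau-\vartheta_{\tau+1}\|_1\big)^\beta\le\Lambda+2n\alpha\big(8d^2Ds_\tau/\eta\big)^{\beta/2}.
\]
If $s_\tau>2\Lambda$, then $nQ\le2T$ and $\eta=U/(dD)$ give
\[
Qs_\tau\le8\alpha T\big(8d^3D^2s_\tau/U\big)^{\beta/2}=U\,(Qs_\tau/U)^{\beta/2},
\]
which forces $Qs_\tau\le U$. Thus $s_\tau\le2\Lambda+U/Q$ always. There are at most $Q$ epochs, so $\E[\reg_T]\le2U+2Q\Lambda$.

For the second claim, let $Q_*=(\alpha T(d^3D^2)^{\beta/2}/\Lambda)^{2/(2+\beta)}$, so that the asserted bound is $O(Q_*\Lambda)$. If $1\le Q_*\le T$, take $Q=\lceil Q_*\rceil$. Otherwise $Q_*\Lambda\ge T$ and there is nothing to prove.
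\end{proof}

\subsection{Proof of Theorem \ref{thm:linlower}}\label{app:linlower}

\paragraph{The problem.}
Define
\[
K_*=(\alpha T)^{\frac2{2+\beta}}d^{-\frac\beta{2+\beta}}\ge1,\qquad K=\min\{T,4Q,\lceil K_*\rceil\},\qquad q=\min\{1,\alpha(Kd)^{-\beta/2}\},
\]
and the nested lattice balls
\[
B_k=\{x\in\mathbb Z^d:\|x\|^2\le(K+1-k)d\},\qquad k=1,\dots,K+1 .
\]
Let $\Theta=B_1/\sqrt{Kd}$, which we identify with $B_1$. It lies in the Euclidean unit ball, so its $\ell_1$ diameter is at most $2\sqrt d$. Let $\cZ$ be the set of functions $\Theta\to\{0,1\}$, with $\ell(\theta,z)=z(\theta)$ and $\rho(\theta,\theta',z)=|z(\theta)-z(\theta')|$. Let $\cM$ consist of the laws that give mass at least $1-q$ to the zero function.

Distinct points of $\Theta$ are at $\ell_1$ distance at least $(Kd)^{-1/2}$. The left side of \eqref{eq:local} therefore vanishes for $u<(Kd)^{-1/2}$, and is at most $q\le\alpha u^\beta$ otherwise. Singletons are brackets, so $N\le|B_1|\le(3Kd)^d$ and $\Lambda=O(d\log T)$. Among the minimizers of its objective, the oracle returns one of largest Euclidean norm, breaking remaining ties lexicographically.

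\paragraph{The adversary.}
Form $R\subset B_1$ by including each point independently with probability $p=1/(8P)$, and let
\[
f_k(x)=\I[x\notin R\cap B_k],\qquad k\in[K].
\]
Divide the first $Kh$ rounds into $K$ phases of length $h=\lfloor T/K\rfloor\ge T/(2K)$. \emph{Mark} each of these rounds independently with probability $q$. In a marked round of phase $k$ the context is $f_k$, and in every other round it is the zero function. This adversary is non-reactive, and its conditional laws belong to $\cM$.

A point of $R$ of least norm minimizes every $f_k$, and if $R$ is empty then any point does. Hence $\reg_T\ge0$ always.

\paragraph{The oracle does not reveal inner points.}
Say that two points have the same \emph{color} if both lie in $R$ or neither does.

\begin{lemma}\label{lem:midpoint}
With probability at least $7/8$, the following event $\cE$ holds. The set $R\cap B_K$ is nonempty, and for every $x\in B_2$ there is a nonzero $v\in\{-1,0,1\}^d$ such that $\ip xv=0$ and both $x+v$ and $x-v$ have the color of $x$.
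\end{lemma}
\begin{proof}
Fix $x\in B_2$. As $x$ is integral, $\|x\|_1\le\|x\|^2\le(K-1)d$. So $u\mapsto\ip xu$ takes at most $\|x\|_1+1\le Pd$ values on $\{0,1\}^d$, and it has a level set of size at least $2^d/(Pd)$. Fix $u_0$ in this set, and let $v=u-u_0$ range over the differences with its other elements. Each $v$ is nonzero and orthogonal to $x$. Thus $\|x\pm v\|^2=\|x\|^2+\|v\|^2\le\|x\|^2+d$, and $x\pm v\in B_1$.

The pairs $\{x+v,x-v\}$ are disjoint, because $u+u'=2u_0$ forces $u=u'=u_0$ for binary vectors. Given the color of $x$, each pair therefore matches it independently with probability at least $p^2$. Since also $\{0,1\}^d\subset B_K$, a union bound gives
\[
\pp(\cE^c)\le(3Pd)^d\exp\Big(-\frac1{64P^2}\Big(\frac{2^d}{Pd}-1\Big)\Big)+\exp\Big(-\frac{2^d}{8P}\Big).
\]
If $d\ge C\log(2P)$ and $C$ is large, both exponentials are at most $\exp(-2^{d/2})$, while $(3Pd)^d\le e^{d^2}$. The total is then at most $1/8$.
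\end{proof}

\begin{lemma}\label{lem:outer}
On $\cE$, for every $j\in[K]$, the oracle's answer to any objective $\sum_{k\le j}a_kf_k(x)+\ip ux$ lies outside $B_{j+1}$.
\end{lemma}
\begin{proof}
Let $x\in B_{j+1}\subset B_2$, and take $v$ from Lemma~\ref{lem:midpoint}. The points $x$ and $x\pm v$ lie in $B_j$ and have the same color, so each $f_k$ with $k\le j$ takes the same value at all three. The objective at $x$ is thus the average of its values at $x\pm v$. If $x$ is a minimizer, so are $x\pm v$, and they have larger norm. Hence $x$ is not returned.
\end{proof}

\paragraph{Probes do not find inner points of $R$.}
Condition on the marks and on the learner's bits. We associate with the run a nondecreasing \emph{level}, initially $0$. Whenever a call is made, the level is set to the largest phase containing a marked round that has already been completed, or to $0$ if there is none. A call at level $j\ge1$ has the form in Lemma~\ref{lem:outer}. A call at level $0$ has a linear objective, and its answer does not depend on $R$.

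Consider a \emph{simulated run}, stopped if it tries to exceed $P$ probes, with two changes. A probe at level $j$ is answered as though $R$ were $R\setminus B_{j+1}$. A call at level $j\ge1$ is answered by optimizing over $B_1\setminus B_{j+1}$ only, with the same rule for ties. As long as its level is at most $j$, this run depends only on $R\setminus B_{j+1}$.

Call a probe at level $j$ a \emph{hit} if its point belongs to $R\cap B_{j+1}$. The event that the $i$th simulated probe is made at level $j$ and at the point $x$ is determined by $R\setminus B_{j+1}$. For $x\in B_{j+1}$, it is therefore independent of $\{x\in R\}$. Summing over these disjoint events shows that the $i$th probe is a hit with probability at most $p$. So the simulated run contains a hit with probability at most $Pp=1/8$.

Let $\cE'$ be the event that $\cE$ holds and the simulated run has no hit. For every value of the marks, $\cE'$ has conditional probability at least $3/4$. On $\cE'$, Lemma~\ref{lem:outer} and induction over the calls and probes show that the real and simulated runs coincide.

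\paragraph{Counting losses.}
On $\cE'$, a point of $R\cap B_K$ has zero total loss. The learner, however, loses $1$ in every marked round of phase $k$ that it plays at a level $j<k$. Indeed, zero loss would require a point of $R\cap B_k\subset R\cap B_{j+1}$, which would be a hit. The level is below $k$ in the first marked round of phase $k$. It is also below $k$ throughout phase $k$ if no call is made in that phase. Let $Y_k\sim\mathrm{Bin}(h,q)$ be the number of marked rounds in phase $k$.

If $hq\le1$, we count only the first marked round of each phase. Since the regret is never negative,
\[
\E[\reg_T]\ge\tfrac34\sum_k\pp(Y_k\ge1)\ge\tfrac34K(1-e^{-hq})\ge\tfrac38Khq\ge\tfrac3{16}qT .
\]

Now suppose that $hq>1$. Then $K\ne T$. Also $K<K_*$, because $hq\le(K_*/K)^{1+\beta/2}$. So $K=4Q$. Call phase $k$ heavy if $Y_k\ge\lfloor hq\rfloor$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \citep{kaas1980}, so the expected number of heavy phases is at least $K/2$. At most $Q$ phases contain a call. Hence
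\[
\E[\reg_T]\ge\tfrac34\lfloor hq\rfloor(K/2-Q)\ge\tfrac3{32}Khq\ge\tfrac3{64}qT .
\]

In both cases $\E[\reg_T]\ge\frac3{64}qT$. Finally, $K\le4Q$ and $K\le2K_*$, while $\alpha T(K_*d)^{-\beta/2}=K_*$. Therefore
\[
qT=\min\{T,\alpha T(Kd)^{-\beta/2}\}\ge\tfrac12\min\Big\{T,\ \max\big\{K_*,\ \alpha T(dQ)^{-\beta/2}\big\}\Big\},
\]
which proves the theorem. \qed

\end{document}
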